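\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\BQP}{\mathsf{BQP}}
\newcommand{\BPP}{\mathsf{BPP}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Classical simulation of damped oscillator networks\\ at a cost set by the quality factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Simulating exponentially many coupled oscillators is a leading candidate for an end-to-end exponential quantum advantage. We determine how much damping this advantage survives. Consider a time-independent network of masses, springs, dashpots and levers on an arbitrary sparse graph, with sample-and-query access to the initial state and the forcing. Let $Q$ be its quality factor, that is, its peak resonant gain. We give a classical algorithm that estimates the energy of any part of the network, to within a fraction $\epsilon$ of the input energy scale, in time $(1/\epsilon)^{O(Q)}$ times a fixed polynomial in the logarithm of the dimension, the degree and the evolution time measured in units of the fastest rate. The algorithm also samples from the state that the quantum algorithms prepare. In particular, if the frequencies are bounded, any constant friction on every mass removes the exponential advantage. This answers a question of Krovi. The exponent is optimal: for all large $Q$ and all $\epsilon\le1/100$, classical algorithms need $(1/\epsilon)^{\Omega(Q)}$ queries.

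We then prove a dichotomy for networks with unit masses and unit friction that are built from a fixed finite set of rational elastic elements. Estimating kinetic energy is in $\BPP$ if every element has at most two terminals, and it is $\BQP$ complete otherwise. As an application of the algorithm, we solve the linear quadratic regulator problem classically in polynomial time for two-terminal networks with bounded $Q$ and polynomially many actuators.
\end{abstract}

\section{Introduction}\label{sec:intro}
Quantum algorithms can solve sparse linear systems \cite{HHL} and linear differential equations \cite{Krovi23,LCHS} in time polylogarithmic in the dimension. To turn this into an advantage, one needs a physical model whose output can be read efficiently and for which no comparable classical algorithm exists. Babbush, Berry, Kothari, Somma and Wiebe \cite{Babbush} found such a model. They showed that estimating kinetic energies in a network of $2^n$ masses and springs is $\BQP$ complete and requires exponentially many classical queries. Their oscillators are lossless.

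Krovi \cite{Krovi24} extended the quantum algorithm to systems with damping and forcing. He proved that the problem stays $\BQP$ hard when the damping is too weak to change the answer, namely when the damping rate times the evolution time $T$ is below the accuracy. He asked whether hardness persists at constant damping strength, and whether enough damping allows a classical algorithm. There has been progress on the hardness side. Schade et al.\ \cite{Schade} treat viscoelastic networks and prove hardness when a small fraction of the masses is strongly damped and the others are undamped. The report \cite[Section 10.22.1]{Senge} obtains hardness for uniform friction $\gamma$ with $\gamma T=\Theta(\log n)$. It also bounds the kinetic energy of free motion by $4/(\gamma T)$ times the initial energy. Dutt et al.\ \cite{Dutt} give quantum algorithms for RLC circuits, with a hardness proof that uses no resistors. On the classical side, polynomial time algorithms are known for geometrically local networks \cite{SF,Schade}. They enumerate a light cone, which on a general sparse graph is exponentially large.

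We show that the worst-case classical cost is governed by the quality factor $Q$, which roughly counts the oscillations a mode performs before it decays. Our algorithm applies to every sparse network whose elements have at most two terminals. It runs in time
\begin{equation}\label{eq:cost}
(1/\epsilon)^{O(Q)}\poly(n,d,\Lambda T)\,,
\end{equation}
where $d$ is the degree, $\Lambda$ bounds the local rates and $\epsilon$ is the additive error in the normalized energy (Theorem~\ref{thm:main}). It needs sample-and-query access to the initial state and the forcing, which is the usual classical counterpart of state preparation \cite{Tang}. If every mass has friction rate at least $\gamma$ and the frequencies are at most $\omega_{\max}$, then $Q\le5+4\omega_{\max}/\gamma$. So when this ratio is constant, the quantum speedup is at most polynomial. No assumption is made on the geometry, on a spectral gap, or on whether the damping and stiffness matrices commute. For constant degree and a constant ratio $\Lambda/\gamma$, the conclusion extends to arbitrary sparse damping matrices, including gyroscopic terms (Theorem~\ref{thm:general}).

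The factor $(1/\epsilon)^{O(Q)}$ cannot be improved. We embed any circuit of $\Theta(Q\log(1/\epsilon))$ gates in a uniformly damped spring network of quality factor at most $Q$, and obtain a matching query lower bound (Theorem~\ref{thm:lower}). When the other parameters are polynomial in $n$, a superpolynomial query advantage therefore exists exactly when $Q\log(1/\epsilon)$ is not $O(\log n)$.

The algorithm does not rely on the motion having died out. A damped network without a spectral gap stores potential energy for a long time, and a driven network keeps moving. Indeed, if pulleys are allowed, the problem is $\BQP$ complete at unit friction. Theorem~\ref{thm:dichotomy} classifies all finite sets of rational elastic elements in this regime. Springs and levers of any ratio give a problem in $\BPP$, and any element with three or more terminals gives a $\BQP$ complete problem.

The idea of the algorithm is that the oscillation responsible for the sign problem disappears in the Laplace transform at real positive arguments. There a two-terminal network acts like a resistor network, which can be solved by a random walk. We then show that the solution at time $T$ is a combination of $O(Q\log(1/\epsilon))$ such Laplace values, with coefficients only exponential in that number.

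Several ingredients have a long history. Random walks for linear systems go back to von Neumann and Ulam \cite{FL}; see \cite{AKP,MS} for sublinear time versions, and \cite{VdN} for applying sparse matrices to samplable vectors. The comparison of Monte Carlo estimates of decaying signals with quantum real-time evolution is studied in \cite{SHT}. Our Laplace nodes are those of the Gaver--Stehfest method \cite{Stehfest,KM}. Our weights are different, and come from a localized polynomial kernel in the spirit of \cite{Tanner}. They give the linear dependence of the exponent on $Q$.

Section~\ref{sec:prelims} describes the networks and the quality factor. Section~\ref{sec:comp} fixes the access model, states the problems and develops the sampling tools. Section~\ref{sec:alg} contains the classical algorithm and Section~\ref{sec:hard} the two hardness results. Section~\ref{sec:control} gives the application to optimal control, and Section~\ref{sec:concl} lists open questions.

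\section{Preliminaries}\label{sec:prelims}

\subsection{Networks with dissipation}
We study the equation of motion
\begin{equation}\label{eq:motion}
M\ddot q+R\dot q+Vq+f(t)=0\,,
\end{equation}
where $M$ is a positive diagonal matrix, $V=\sum_e k_ek_e^\top$ and $R=\sum_e r_er_e^\top$. Each real vector $k_e$ describes an elastic element, which we call a spring, and each $r_e$ describes a dashpot. An ordinary spring has $k_e$ proportional to $\ket i-\ket j$, or to $\ket i$ if it is attached to a wall. A spring acting through a lever or gear of ratio $\theta$ has $k_e$ proportional to $\ket i-\theta\ket j$.

We use the energy coordinates of \cite{Babbush,Krovi24}. Let $B$ and $C$ have columns $M^{-1/2}k_e$ and $M^{-1/2}r_e$. Put $a=B^\top M^{1/2}q$, $v=M^{1/2}\dot q$ and $y=(a,v)$. Then $a_e^2/2$ is the energy of spring $e$, $v_i^2/2$ is the kinetic energy of mass $i$, and
\begin{equation}\label{eq:ode}
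\dot y=Ay+b(t)\,,\qquad A=\begin{pmatrix}-\Delta&B^\top\\-B&-S\end{pmatrix},
\end{equation}
with $S=CC^\top$, $\Delta=0$ and $b=(0,-M^{-1/2}f)$. We allow any diagonal $\Delta\succeq0$ and any real $b(t)$. The entries of $\Delta$ are relaxation rates of springs, as in the viscoelastic model of \cite{Schade}. Since $A+A^\top\preceq0$, we have $\|e^{tA}\|\le1$ for $t\ge0$.

\begin{definition}\label{def:network}
A two-terminal network with parameters $(n,d,\Lambda)$, where $d\ge2$, is a system \eqref{eq:ode} with $S=CC^\top$ such that
\begin{enumerate}
\item masses and elements are labelled by $n$-bit strings,
\item $B$ and $C$ each have at most two nonzero entries per column and at most $d$ per row,
\item $|B_{ie}|$, $C_{ie}^2$ and $\Delta_{ee}$ are at most $\Lambda$.
\end{enumerate}
\end{definition}

This covers the networks of \cite{Babbush} with arbitrary dashpots added, the time-independent networks of \cite{Schade}, and RLC circuits without mutual inductance whose capacitors join each node to ground. Note that $\|B\|\le\sqrt{2d}\,\Lambda$ and $\|A\|\le4d\Lambda$.

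\subsection{The quality factor}
\begin{definition}
The quality factor of \eqref{eq:ode} is
\begin{equation}
Q(A)=\sup_{\omega\in\mathbb R\setminus\{0\}}|\omega|\,\|(i\omega-A)^{-1}\|\in[1,\infty]\,.
\end{equation}
\end{definition}

For one weakly damped oscillator of frequency $\omega_0$ and friction $\gamma$, this is about $2\omega_0/\gamma$, twice the textbook value. The next lemma bounds it for networks. We write $S_+$ and $S_-$ for the symmetric and antisymmetric parts of $S$.

\begin{lemma}\label{lem:Q}
Let $B$ and $S$ in \eqref{eq:ode} be any real matrices. If $S_+\succeq\alpha I+\beta BB^\top$ with $\alpha,\beta>0$, then
\begin{equation}
Q(A)\le5+\frac2{\sqrt{\alpha\beta}}+\frac{\|S_-\|}\alpha\,.
\end{equation}
In particular, if $S_+\succeq\gamma I$ and $\|B\|\le\omega_{\max}$, then $Q(A)\le5+(4\omega_{\max}+2\|S_-\|)/\gamma$.
\end{lemma}
\begin{proof}
Let $y=(a,v)$ be a complex vector and let $(i\omega-A)y=h=(h_1,h_2)$. Put $P=\|y\|\|h\|$ and $c=\langle v,Ba\rangle$. The real part of $\langle y,h\rangle$ is $\langle a,\Delta a\rangle+\langle v,S_+v\rangle$, so
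\begin{equation}
\alpha\|v\|^2\le P\,,\qquad\beta\|B^\top v\|^2\le P\,.
\end{equation}
The imaginary parts of $\langle a,h_1\rangle$ and $\langle v,h_2\rangle$ are
\begin{equation}\label{eq:imag}
\omega\|a\|^2+\im c\qquad\text{and}\qquad\omega\|v\|^2+\im c+\im\langle v,S_-v\rangle\,.
\end{equation}
Subtracting them gives $|\omega|\,\big|\|a\|^2-\|v\|^2\big|\le(1+\|S_-\|/\alpha)P$.

If $|\omega|\le\sqrt{\alpha/\beta}$, then $|\omega|\|v\|^2\le P/\sqrt{\alpha\beta}$. Otherwise the first expression in \eqref{eq:imag} gives
\begin{equation}
|\omega|\|a\|^2\le\|a\|\|B^\top v\|+P\le\frac{|\omega|}2\|a\|^2+\frac P{2\beta|\omega|}+P\,,
\end{equation}
so that $|\omega|\|a\|^2\le(2+1/\sqrt{\alpha\beta})P$. Now use $\|y\|^2=2\min(\|a\|^2,\|v\|^2)+\big|\|a\|^2-\|v\|^2\big|$. In both cases $|\omega|\|y\|$ is at most $\|h\|$ times the claimed bound, which also shows that $i\omega-A$ is invertible. For the last statement take $\alpha=\gamma/2$ and $\beta=\gamma/(2\omega_{\max}^2)$.
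\end{proof}

For \eqref{eq:motion}, the first hypothesis reads $R\succeq\alpha M+\beta V$. Thus Rayleigh damping bounds $Q$ however stiff the springs are.

A finite quality factor makes the solution analytic in time. This is classical, but we need a bound that is linear in $Q$. The cutoff argument below is modelled on Wei's proof of a sharp Gearhart--Pr\"uss theorem \cite{Wei}.

\begin{lemma}\label{lem:smooth}
If $A+A^\top\preceq0$ and $Q(A)\le Q$, then $\|A^je^{tA}\|\le(2\pi Qj/t)^j$ for all $t>0$ and $j\ge1$. Consequently $\|e^{(t+z)A}\|\le2$ for all complex $z$ with $|z|\le t/(4\pi eQ)$.
\end{lemma}
\begin{proof}
Let $y(s)=e^{sA}y_0$ with $\|y_0\|=1$. Let $\chi(s)=\sin(\pi s/t)$ on $[0,t]$ and $\chi=0$ elsewhere. Then $(\chi y)'-A(\chi y)=\chi'y$. For real $\omega\ne0$,
\begin{equation}
\|A(i\omega-A)^{-1}\|=\|i\omega(i\omega-A)^{-1}-I\|\le2Q\,.
\end{equation}
Plancherel's theorem therefore gives $\|\chi Ay\|_{L^2}\le2Q\|\chi'y\|_{L^2}$. The function $\|Ay(s)\|=\|e^{sA}Ay_0\|$ is nonincreasing, $\|y(s)\|\le1$, and $\|\chi'\|_{L^2}=(\pi/t)\|\chi\|_{L^2}$. Hence $\|Ay(t)\|\le2\pi Q/t$. For general $j$, write $A^je^{tA}=(Ae^{tA/j})^j$. Finally, since $j^j\le e^jj!$, the Taylor series of $e^{(t+z)A}$ in $z$ has norm at most $\sum_{j\ge0}(2\pi eQ|z|/t)^j\le2$.
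\end{proof}

\section{Computational preliminaries and problem statements}\label{sec:comp}

\subsection{Problem statements}
The network is given by oracles that list the nonzero entries in any row or column of $B$, $C$ and $\Delta$. \emph{Sample-and-query access} to a vector $x$ means that we know $\|x\|$, can read any entry, and can draw $i$ with probability $x_i^2/\|x\|^2$. We assume this access to $y(0)$ and to $b(t)$ for each $t$. We also assume that we know
\begin{equation}
\cN=\|y(0)\|+\int_0^T\|b(t)\|\,dt
\end{equation}
and can draw $t$ with density proportional to $\|b(t)\|$. These assumptions hold, for example, when a few masses are struck or pushed with a constant force. Some restriction of this kind is necessary, because an initial state prepared by an arbitrary quantum circuit makes the problem hard at $T=0$. The energy never exceeds $\cN^2/2$, which is the initial energy when there is no forcing.

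\begin{problem}\label{prb:main}
We are given the access above, a bound $Q\ge Q(A)$, a time $T$ and an error $0<\epsilon\le1/2$.
\begin{enumerate}
\item Given a membership oracle for a set $\mathcal I$ of masses and springs, estimate $\sum_{i\in\mathcal I}y_i(T)^2$ to within $\epsilon\cN^2$, with success probability at least $2/3$.
\item Given $g\ge\cN/\|y(T)\|$, sample from a distribution within total variation distance $\epsilon$ of $y_i(T)^2/\|y(T)\|^2$.
\end{enumerate}
\end{problem}

Quantum algorithms solve the first task in time $\poly(n,d,\Lambda T,1/\epsilon)$ for every $Q$. They solve the second by preparing a state proportional to $y(T)$, at an additional cost linear in $g$ \cite{LCHS,Schade}.

We count oracle calls and arithmetic operations, and return to rounding in Remark~\ref{rem:round}. The classes $\BPP$ and $\BQP$ refer to promise problems in which the oracles are given as classical circuits.

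\subsection{Samplers}
Our classical substitute for a block-encoded vector is an unbiased estimator of each entry, together with a way of drawing entries according to the square of the estimator.

\begin{definition}\label{def:sampler}
A sampler of weight $W$ for a real vector $x$ consists of real random variables $X_i$ with $\E X_i=x_i$ and two procedures. The procedure $\mathrm{Query}(i)$ returns an independent copy of $X_i$. The procedure $\mathrm{Sample}$ either fails or returns a pair $(i,z)$. For every $i$ and every Borel set $E$, it returns $(i,z)$ with $z\in E$ with probability
\begin{equation}
\E\big[X_i^2\,\mathbf 1(X_i\in E)\big]/W^2\,.
\end{equation}
\end{definition}

It follows that $\|x\|^2\le\sum_i\E X_i^2\le W^2$. Sample-and-query access is a sampler of weight $\|x\|$. The weight can always be increased by failing more often.

\begin{lemma}\label{lem:arith}
Samplers can be combined as follows. Each new procedure makes at most one call to an old one.
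\begin{enumerate}
\item If $x^{(j)}$ has a sampler of weight $W_j$, then $\sum_jc_jx^{(j)}$ has one of weight $W=\sum_j|c_j|W_j$. The sum may be infinite or an integral, provided $j$ can be drawn with probability $|c_j|W_j/W$.
\item If $x$ has a sampler of weight $W$, and $H$ has at most $d$ nonzero entries per row and column, all of magnitude at most $\lambda$, then $Hx$ has one of weight $d\lambda W$.
\item If $x$ has a sampler of weight $W$, and $Z$ has at most two nonzero entries per column and rows of squared norm at most $\lambda$, then $(I+ZZ^\top)^{-1}x$ has one of the same weight $W$. Its procedures make an expected $\lambda$ steps, each of which reads one row and one column of $Z$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first statement, both procedures draw $j$ with probability $|c_j|W_j/W$, call the corresponding procedure for $x^{(j)}$, and multiply the value by $\operatorname{sign}(c_j)W/W_j$. The mean is correct. The square of the new value divided by $W^2$ equals the square of the old value divided by $W_j^2$, so Sample has the correct law.

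The other two statements use a common construction. A \emph{move} $\mu$ has a source $j$, a target $i$, a probability $p_\mu$ and a real factor $w_\mu$. Suppose that a family of moves satisfies
\begin{equation}\label{eq:moves}
\sum_{\mu\text{ with target }i}p_\mu\le1\,,\qquad\sum_{\mu\text{ with source }j}p_\mu w_\mu^2\le\kappa^2
\end{equation}
for all $i$ and $j$. Let $H=\sum_\mu p_\mu w_\mu\ket i\!\bra j$. Then $Hx$ has a sampler of weight $\kappa W$. The new $\mathrm{Query}(i)$ picks a move with target $i$ with probability $p_\mu$ and returns $w_\mu\mathrm{Query}(j)$, or returns $0$ if no move is picked. The new Sample obtains $(j,z)$ from the old one, picks a move with source $j$ with probability $p_\mu w_\mu^2/\kappa^2$, and returns $(i,w_\mu z)$. It fails if the old one fails or no move is picked. The probability that it uses $\mu$ and returns a value in $E$ is
\begin{equation}
p_\mu\,\E\big[(w_\mu X_j)^2\,\mathbf 1(w_\mu X_j\in E)\big]/(\kappa W)^2\,.
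\end{equation}
Summing over the moves with target $i$ verifies Definition~\ref{def:sampler}.

For the second statement, take one move for each nonzero $H_{ij}$, with $p=1/d$ and $w=dH_{ij}$. Then \eqref{eq:moves} holds with $\kappa=d\lambda$.

For the third, consider a column $e$ of $Z$ with nonzero entries in two rows. For each ordering $(i,j)$ of these rows, take a move from $j$ to $i$ with
\begin{equation}
p=Z_{ie}^2/\lambda\,,\qquad w=-Z_{je}/Z_{ie}\,.
\end{equation}
For each $i$, add a move from $i$ to itself with $p=1-\sum_eZ_{ie}^2/\lambda$ and $w=1$. These moves give $H=I-ZZ^\top/\lambda$. A move from $j$ to $i$ along $e$ has $pw^2=Z_{je}^2/\lambda$, which is the probability of the reverse move. Hence \eqref{eq:moves} holds with $\kappa=1$. In particular $\|H\|\le1$, and every $H^rx$ has a sampler of weight $W$. Now apply the first statement to
\begin{equation}
(I+ZZ^\top)^{-1}=\frac1{1+\lambda}\sum_{r\ge0}\Big(\frac\lambda{1+\lambda}\Big)^rH^r\,.
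\end{equation}
The coefficients form a geometric distribution with mean $\lambda$.
\end{proof}

The next lemma plays the role of a measurement in the computational basis. Its symmetrization step is familiar from pseudo-marginal Monte Carlo \cite{AR}.

\begin{lemma}\label{lem:measure}
Given a sampler of weight $W$ for $x$ and an integer $K\ge1$, there is a procedure that makes at most $K$ calls to it and either fails or outputs an index. It outputs $i$ with probability $(x_i^2+e_i)/W^2$, where $e_i\ge0$ and $\sum_ie_i\le W^2/K$.
\end{lemma}
\begin{proof}
Call Sample to get $(i,z_1)$ and call $\mathrm{Query}(i)$ to get $z_2,\dots,z_K$. Output $i$ with probability
\begin{equation}\label{eq:accept}
\frac{(z_1+\dots+z_K)^2}{K(z_1^2+\dots+z_K^2)}\le1\,.
\end{equation}
Let $Y_1,\dots,Y_K$ be independent copies of $X_i$, and read $0/0$ as $0$. The probability of the output $i$ is
\begin{equation}
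\frac1{W^2}\,\E\Bigg[Y_1^2\,\frac{(\sum_lY_l)^2}{K\sum_lY_l^2}\Bigg]=\frac1{W^2}\,\E\Bigg[\frac{(\sum_lY_l)^2}{K^2}\Bigg]=\frac{x_i^2+\operatorname{Var}(X_i)/K}{W^2}\,.
\end{equation}
In the first equality we replaced $Y_1^2$ by $\frac1K\sum_lY_l^2$, by symmetry. The variances sum to at most $W^2$.
\end{proof}

\section{Classical algorithms for damped networks}\label{sec:alg}

\subsection{The resolvent at real arguments}
\begin{lemma}\label{lem:resolvent}
Consider a two-terminal network, let $s\ge1/(2T)$, and put
\begin{equation}
w_T=1+(d+1)^2(1+2\Lambda T)^2\,.
\end{equation}
If $x$ has a sampler of weight $W$, then $s(s-A)^{-1}x$ has one of weight $w_TW$. Its procedures take expected time $\poly(n,d,\Lambda T)$ and make at most one call to the sampler for $x$.
\end{lemma}
\begin{proof}
Let $\Theta=s(s+\Delta)^{-1}$, a diagonal matrix with entries in $(0,1]$. The first block of $(s-A)(a,v)=s(x_1,x_2)$ gives $a=\Theta x_1+\Theta B^\top v/s$. Substituting this in the second block yields
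\begin{equation}\label{eq:factor}
s(s-A)^{-1}=\begin{pmatrix}\Theta&0\\0&0\end{pmatrix}+\begin{pmatrix}\Theta B^\top/s\\I\end{pmatrix}G_s\begin{pmatrix}-B\Theta/s&I\end{pmatrix},\qquad G_s=\Big(I+\frac Ss+\frac{B\Theta B^\top}{s^2}\Big)^{-1}.
\end{equation}
Since $S=CC^\top$, we have $G_s=(I+ZZ^\top)^{-1}$ with $Z=\begin{pmatrix}C/\sqrt s&B\Theta^{1/2}/s\end{pmatrix}$. The columns of $Z$ have at most two nonzero entries, and its rows have squared norm at most $d(1+2\Lambda T)^2$. The two factors next to $G_s$ have at most $d+1$ nonzero entries per row and column, of magnitude at most $1+2\Lambda T$. The claim follows from Lemma~\ref{lem:arith}.
\end{proof}

This lemma holds even without damping. Damping is needed only to return to the time domain.

\subsection{From the resolvent to the time evolution}
\begin{lemma}\label{lem:invert}
For $Q\ge1$ and $0<\delta\le1/2$ there are $k=O(Q\log(1/\delta))$ and rational numbers $c_1,\dots,c_k$, computable in time $\poly(k)$ and with $\sum_j|c_j|\le e^{O(k)}$, such that the following holds. Whenever $A+A^\top\preceq0$, $Q(A)\le Q$ and $t>0$,
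\begin{equation}
\|e^{tA}-\mathcal R_t\|\le\delta\,,\qquad\text{where}\qquad\mathcal R_t=\sum_{j=1}^kc_j\Big(j-\frac{tA}{\ln2}\Big)^{-1}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\tau=t/\ln2$ and $F(x)=\exp\big((t-\tau\ln(1+x))A\big)$, so that $F(0)=e^{tA}$. For $x\in(-1,1]$ put $u=(1+x)/2$. Then $F(x)=\exp(-\tau\ln(u)A)$ has norm at most $1$, and the substitution $u=e^{-r}$ gives
\begin{equation}\label{eq:moments}
\int_0^1u^{j-1}F(2u-1)\,du=\int_0^\infty e^{-jr}e^{r\tau A}\,dr=(j-\tau A)^{-1}\,.
\end{equation}
For complex $x$ with $|x|\le\rho=1/(110Q)$, we have $|\tau\ln(1+x)|\le3t|x|\le t/(4\pi eQ)$. So $F$ is analytic on this disc, and $\|F\|\le2$ there by Lemma~\ref{lem:smooth}. Lemma~\ref{lem:kernel} in Appendix~\ref{app} now recovers $F(0)$ from the first $k$ moments \eqref{eq:moments}, with coefficients that depend only on $\rho$ and $\delta$.
\end{proof}

\subsection{Main result}
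\begin{theorem}\label{thm:main}
For two-terminal networks with parameters $(n,d,\Lambda)$, a randomized classical algorithm solves the estimation task of Problem~\ref{prb:main} in expected time
\begin{equation}
(1/\epsilon)^{O(Q)}\poly(n,d,\Lambda T)\,,
\end{equation}
and the sampling task in expected time $(g/\epsilon)^{O(Q)}\poly(n,d,\Lambda T)$. The polynomial and the implied constants are absolute.
\end{theorem}
\begin{proof}
Rescale so that $\cN=1$. Apply Lemma~\ref{lem:invert} with $\delta=\epsilon/10$ and define
\begin{equation}
\tilde y=\mathcal R_T\,y(0)+\int_0^T\mathcal R_{T-t}\,b(t)\,dt\,.
\end{equation}
By Duhamel's formula, $\|\tilde y-y(T)\|\le\delta$. For $0<t\le T$, the $j$th term of $\mathcal R_t$ equals $(c_j/j)\,s(s-A)^{-1}$ with $s=j\ln2/t\ge1/(2T)$. Lemmas~\ref{lem:arith} and~\ref{lem:resolvent} therefore give a sampler for $\tilde y$ of weight
\begin{equation}
W=w_T\Big(1+\sum_j|c_j|\Big)=w_T\,(1/\epsilon)^{O(Q)}\,.
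\end{equation}
Its procedures take expected time $\poly(n,d,\Lambda T,k)$.

Run the procedure of Lemma~\ref{lem:measure} with $K=\lceil10W^2/\epsilon\rceil$, and let $p_i$ be the probability of the output $i$. By the Cauchy--Schwarz inequality and $\|y(T)\|\le1$,
\begin{equation}\label{eq:l1}
\sum_i\big|W^2p_i-y_i(T)^2\big|\le\frac{W^2}K+\|\tilde y-y(T)\|\,\|\tilde y+y(T)\|\le\frac\epsilon{10}+\delta(2+\delta)\le\frac\epsilon3\,.
\end{equation}

\paragraph{Estimation.} Repeat the procedure $O(W^4/\epsilon^2)$ times. Return $W^2$ times the fraction of runs that output an element of $\mathcal I$. By \eqref{eq:l1} and Chebyshev's inequality, the error is at most $\epsilon$ with probability at least $2/3$.

\paragraph{Sampling.} Replace $\epsilon$ by $\epsilon/g^2$ above and repeat the procedure until it outputs an index. The left side of \eqref{eq:l1} is now at most $(\epsilon/3)\|y(T)\|^2$. Hence the two normalized distributions are within $\ell_1$ distance $2\epsilon/3$, and the expected number of runs is at most $2g^2W^2$.
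\end{proof}

\begin{remark}\label{rem:round}
Rounding does not affect the result. Each value returned by a sampler is a product with one factor per step, so floating point arithmetic computes it to small relative error. The quantity \eqref{eq:accept} is a squared cosine, and it changes by $O(\eta)$ when each $z_l$ has relative error $\eta$. The remaining random choices only need their probabilities to an additive error that is small compared with the inverse running time.
\end{remark}

\subsection{General damping matrices}
In \cite{Krovi24} the damping matrix may be any sparse positive matrix, not necessarily one built from dashpots. We now allow this, as well as an antisymmetric part that describes gyroscopic forces.

\begin{theorem}\label{thm:general}
Let $B$ be as in Definition~\ref{def:network} and let $\Delta=0$. Let $S$ be any real matrix, given by sparse access oracles, with at most $d$ nonzero entries per row and column, $\|S\|\le\Lambda$ and $S_+\succeq\gamma I$. If $d$ and $\Lambda/\gamma$ are bounded by constants, then the two tasks of Problem~\ref{prb:main} can be solved classically in expected time $\poly(n,\Lambda T,1/\epsilon)$ and $\poly(n,\Lambda T,g/\epsilon)$, respectively. The degrees of the polynomials depend on those constants.
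\end{theorem}
\begin{proof}
By Lemma~\ref{lem:Q} we may take $Q=O(1)$. Equation \eqref{eq:factor} still holds, so only the sampler for $G_s$ has to be replaced. Put $\nu=\Lambda^2/\gamma$ and
\begin{equation}
P=\Big(I+\frac{BB^\top}{s^2+s\nu}\Big)^{-1},\qquad H=\frac{\nu I-S}{s+\nu}\,.
\end{equation}
Then $\|P\|\le1$ and
\begin{equation}
\|H\|^2\le\|I-S/\nu\|^2\le1-\frac{2\gamma}\nu+\frac{\Lambda^2}{\nu^2}=1-\frac{\gamma^2}{\Lambda^2}\,.
\end{equation}
Since $s^2+sS+BB^\top=(s^2+s\nu)(P^{-1}-H)$, we obtain
\begin{equation}
G_s=\frac s{s+\nu}\sum_{r\ge0}(PH)^rP\,.
\end{equation}
Keeping $O(\log(1/\eta))$ terms causes an error of at most $\eta$ in norm. By Lemma~\ref{lem:arith}, $P$ preserves the weight of a sampler and $H$ multiplies it by at most $d+1$. So the truncated series multiplies the weight by $\poly(1/\eta)$.

The norms of the two factors next to $G_s$ in \eqref{eq:factor} have product at most $w_T$. Use Lemma~\ref{lem:invert} with error $\delta/2$ and take $1/\eta=2w_T(1+\sum_j|c_j|)/\delta$, which is $\poly(\Lambda T,1/\delta)$. The total error is at most $\delta$, and the proof of Theorem~\ref{thm:main} goes through with a polynomial weight $W$.
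\end{proof}

\section{Hardness of kinetic energy estimation}\label{sec:hard}
Both reductions start from an amplitude $\alpha=\bra0U\ket0$, where $U=U_D\cdots U_1$ and each gate is real orthogonal with at most two nonzero entries per row and column. Toffoli gates, NOT gates and the rotations with entries $\pm3/5$ and $\pm4/5$ suffice for $\BQP$ \cite{ADH,Shi}. If we run a circuit, copy its answer to a fresh qubit, undo the circuit and flip that qubit, then $\alpha$ is the acceptance probability. So for inputs of length $m$, it is $\BQP$ hard to distinguish $\alpha\ge1-2^{-m}$ from $0\le\alpha\le2^{-m}$, with $m\le D\le\poly(m)$.

\subsection{The dependence on the quality factor is optimal}
\begin{theorem}\label{thm:lower}
There is a constant $Q_0$ such that, for all $Q\ge Q_0$ and $0<\epsilon\le1/100$, every randomized classical algorithm for the estimation task of Problem~\ref{prb:main} makes $(1/\epsilon)^{\Omega(Q)}$ queries in the worst case. This holds for unforced networks with unit masses, ordinary springs, uniform friction, $d=5$ and $n,\Lambda T=O(Q\log(1/\epsilon))$, in which two masses are struck and the kinetic energy of two masses is estimated.
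\end{theorem}
\begin{proof}
We combine the perfect transfer clock of \cite{Peres,Christandl} with the removal of signs by doubling, as in \cite{Babbush}. Put
\begin{equation}
\gamma=\frac1\pi\ln\frac1{10\epsilon}\,,\qquad D=4\Big\lfloor\frac{Q\gamma}{40000}\Big\rfloor\,,\qquad\omega=1000D\,,\qquad T=\pi\,.
\end{equation}
For $Q\ge10^6$ we have $D=\Theta(Q\log(1/\epsilon))$ and $D\ge\max(4,\gamma)$. Take any circuit with $D$ gates, padding with identities if necessary, and let
\begin{equation}
J=\sum_{l=1}^D\tfrac12\sqrt{l(D+1-l)}\,\Big(\ket l\!\bra{l-1}\otimes U_l+\ket{l-1}\!\bra l\otimes U_l^\top\Big)\,.
\end{equation}
Conjugation by $\sum_l\ket l\!\bra l\otimes U_l\cdots U_1$ turns $J$ into $J_x\otimes I$, where $J_x$ is the spin operator of spin $D/2$. Hence $\|J\|=D/2$. Since $4$ divides $D$, we also have $e^{\pm i\pi J}\ket0\ket0=\ket D\otimes U\ket0$. Applying $J$ twice gives
\begin{equation}\label{eq:J2}
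\|J^2\ket0\ket0\|^2=\frac{D^2}{16}+\frac{D(D-1)}8\le\frac{D^2}4\,.
\end{equation}

\paragraph{The network.} Write $J=J^+-J^-$ for the entrywise positive and negative parts. Let $\hat J=J^+\otimes I+J^-\otimes X$, where $X$ is the Pauli matrix on one more bit. On vectors of the form $\phi\otimes\ket-$, the matrix $\hat J$ acts as $J$. Take
\begin{equation}
M=I\,,\qquad R=\gamma I\,,\qquad V=(\omega^2+\gamma^2/4)I-2\omega\hat J\,.
\end{equation}
Each row of $\hat J$ has at most four nonzero entries. They are positive, and their sum is at most $2\sqrt2(D+1)/4\le D$. So $V$ describes ordinary springs, with at most four neighbours and one wall spring per mass. Since $\|V\|\le4\omega^2$, we may take $\Lambda=2\omega$, and Lemma~\ref{lem:Q} gives $Q(A)\le5+8000D/\gamma\le Q$.

\paragraph{The motion.} Let $q(0)=0$ and $\dot q(0)=\psi=\ket0\ket0\ket-$, so that $\cN=1$. With $\Omega=(\omega^2-2\omega J)^{1/2}\otimes I$, the velocity is
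\begin{equation}
\dot q(t)=e^{-\gamma t/2}\Big(\cos(\Omega t)-\frac\gamma2\,\Omega^{-1}\sin(\Omega t)\Big)\psi\,.
\end{equation}
The second operator in parentheses has norm at most $\gamma/\omega\le0.001$. For $|\lambda|\le D/2$ we have $|\sqrt{\omega^2-2\omega\lambda}-(\omega-\lambda)|\le\lambda^2/\omega$. By \eqref{eq:J2}, replacing $\Omega$ by $\omega-J$ changes $\cos(\pi\Omega)\psi$ by at most $\pi D/(2\omega)<0.002$. Since $\omega$ is even, $\cos(\pi(\omega-J))=\cos(\pi J)$. Therefore
\begin{equation}
\big\|e^{\gamma\pi/2}\dot q(\pi)-\ket D\otimes U\ket0\otimes\ket-\big\|\le0.003\,.
\end{equation}
Let $\mathcal I$ consist of the two masses whose first two labels are $D$ and $0$, and recall that $e^{-\gamma\pi}=10\epsilon$. The sum $\sum_{i\in\mathcal I}\dot q_i(\pi)^2$ is at least $3\epsilon$ if $\alpha\ge3/5$, and at most $\epsilon/100$ if $|\alpha|\le1/100$. An estimate to within $\epsilon$ separates these cases.

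\paragraph{The lower bound.} Let $U=H^{\otimes m}O_2H^{\otimes m}O_1H^{\otimes m}$, where $H$ is the Hadamard gate, $O_1$ and $O_2$ are diagonal matrices of unknown signs, and $m=\lfloor(D-2)/3\rfloor$. Aaronson and Ambainis \cite{AA} proved that a randomized algorithm must read at least a constant times $2^{m/2}/m$ signs to separate $\alpha\ge3/5$ from $|\alpha|\le1/100$. Label each spring between two layers by its end in the lower layer and a slot number. Then each query to the network can be answered by reading $O(1)$ signs. Since $m=\Theta(Q\log(1/\epsilon))$, the theorem follows for $Q_0$ large enough.
\end{proof}

\begin{corollary}\label{cor:threshold}
Let $Q=Q(n)\ge1$ and $1/\poly(n)\le\epsilon(n)\le1/100$. For two-terminal networks with $d,\Lambda T\le n$, energy estimation is possible with $\poly(n)$ classical queries if and only if $Q\log(1/\epsilon)=O(\log n)$. It is $\BQP$ hard if $Q\ge n^c$ for a constant $c>0$.
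\end{corollary}
\begin{proof}
Sufficiency is Theorem~\ref{thm:main}. If $Q\log(1/\epsilon)/\log n$ tends to infinity along a subsequence, then so does $Q$. Apply Theorem~\ref{thm:lower} with $\min(Q,\sqrt n)$ in place of $Q$. The instances satisfy the size bounds for large $n$, and the lower bound is superpolynomial. If $Q\ge n^c$, the same construction embeds every circuit with at most $n^{c'}$ gates for some $c'>0$, and hardness follows by padding.
\end{proof}

\subsection{A dichotomy for mechanical elements}
An \emph{element type} is a vector $\theta=(\theta_1,\dots,\theta_p)$ of nonzero rational numbers, and $p$ is its number of terminals. A spring of this type has extension $\theta_1q_{i_1}+\dots+\theta_pq_{i_p}$, and its energy is half the square of the extension. Each terminal is attached to a mass or to the wall, which has displacement zero. The masses of one spring must be distinct. An ordinary spring has type $(1,-1)$, a lever has type $(1,-r)$, and a pulley has type $(1,1,-2)$.

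\begin{problem}\label{prb:types}
Fix a finite set $\mathcal E$ of element types. The input is a classical circuit for the oracles of a network with $M=R=I$, whose springs have types in $\mathcal E$ and whose masses each meet at most $12$ springs. The input also names two masses, $\mathrm{in}$ and $\mathrm{out}$, and gives integers $T$ and $1/\epsilon$ in unary. The network starts with $q=\dot q=0$, and a constant unit force acts on the mass $\mathrm{in}$. Decide whether $\dot q_{\mathrm{out}}(T)^2\ge2\epsilon$ or $\dot q_{\mathrm{out}}(T)^2\le\epsilon$, promised that one holds.
\end{problem}

\begin{theorem}\label{thm:dichotomy}
Problem~\ref{prb:types} is in $\BPP$ if every type in $\mathcal E$ has at most two terminals. Otherwise it is $\BQP$ complete.
\end{theorem}

The reduction encodes a circuit in linear equations, as in \cite{HHL}. Gadgets that express general equations by structured ones were used for trusses by Kyng and Zhang \cite{KZ}, and a quantum hardness result for linear systems on higher-order networks appears in \cite{Leditto}.

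\begin{proof}
Lemma~\ref{lem:Q} gives $Q(A)=O(1)$, and here $\cN=T$. The first claim follows from Theorem~\ref{thm:main} with error $\epsilon/(3T^2)$ and Remark~\ref{rem:round}. For every $\mathcal E$, the matrix $A$ is sparse, has bounded norm and satisfies $A+A^\top\preceq0$. The problem is therefore in $\BQP$ \cite{Krovi23,LCHS}. It remains to prove hardness when some $\theta\in\mathcal E$ has at least three terminals. Implied constants below depend only on $\theta$.

\paragraph{The equations.} Take a circuit over the rational gate set above. Introduce a \emph{principal} mass with displacement $x_{l,z}$ for each $0\le l\le D$ and each basis state $z$. Consider the equations
\begin{equation}\label{eq:history}
x_{0,z}=0\quad(z\ne0)\,,\qquad5x_l=5U_lx_{l-1}\quad(1\le l\le D)\,.
\end{equation}
Their solutions are the multiples of the history $x_l=U_l\cdots U_1\ket0$. The coefficients are integers. After moving negative terms across, each scalar equation equates two sums of variables, with repetitions allowed. It has at most $12$ terms, and each variable occurs at most $12$ times overall.

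\paragraph{The adder.} Given $x$, $y$ and $z$, add two masses $x'$ and $y'$ and three springs of type $\theta$ with extensions
\begin{equation}
\theta_1x'+\theta_3x\,,\qquad\theta_2y'+\theta_3y\,,\qquad\theta_1x'+\theta_2y'+\theta_3z\,.
\end{equation}
Unused terminals go to the wall, and $x$ and $y$ may also be the wall. The three extensions vanish exactly when $x'=-\theta_3x/\theta_1$, $y'=-\theta_3y/\theta_2$ and $z=x+y$.

For each equation in \eqref{eq:history}, form each side by a chain of adders that starts from the wall and stores its partial sums in new masses. An empty side is one adder with both inputs on the wall. Let the two chains share their last mass. Every mass then meets at most $12$ springs, and the oracles are efficiently computable.

\paragraph{Kernel and gap.} The kernel of $V=BB^\top$ consists of the displacements with no extensions. It is spanned by a vector $\eta$ whose principal part is the history. Each auxiliary entry of $\eta$ is a bounded combination of the principal entries in its equation. Hence $D+1\le\|\eta\|^2=O(D)$.

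Let $q\perp\eta$, with principal part $x$, and put $\tilde q=q-x_{0,0}\eta$. Then $\|q\|\le\|\tilde q\|$ and $B^\top\tilde q=B^\top q$, and the principal part $\tilde x$ of $\tilde q$ has $\tilde x_{0,0}=0$. The residual of each equation in \eqref{eq:history} is a bounded combination of the extensions in its own adders. Thus
\begin{equation}
\|\tilde x_0\|^2+\sum_{l=1}^D\|\tilde x_l-U_l\tilde x_{l-1}\|^2=O(\|B^\top q\|^2)\,.
\end{equation}
The gates are orthogonal, so the triangle and Cauchy--Schwarz inequalities give $\|\tilde x_l\|=O(\sqrt D\,\|B^\top q\|)$ for each $l$. Each auxiliary entry of $\tilde q$ is a bounded combination of the principal entries and extensions that belong to its equation. Hence $\|q\|=O(D\|B^\top q\|)$. So the nonzero eigenvalues of $V$ are at least $c/D^2$ for a constant $c>0$.

\paragraph{The motion.} Let $\mathrm{in}$ and $\mathrm{out}$ be the principal masses $(0,0)$ and $(D,0)$. Then $\dot q(T)=\varphi_V(T)\ket{\mathrm{in}}$, where $\varphi_\lambda$ solves $\ddot\varphi+\dot\varphi+\lambda\varphi=0$ with $\varphi(0)=0$ and $\dot\varphi(0)=1$. We have $\varphi_0(T)=1-e^{-T}$. For $\lambda>0$, the roots $r_\pm$ of $r^2+r+\lambda$ have real part at most $-\min(\lambda,1/2)$, so
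\begin{equation}
|\varphi_\lambda(T)|=\Big|\int_0^Te^{r_+t}e^{r_-(T-t)}\,dt\Big|\le Te^{-T\min(\lambda,1/2)}\,.
\end{equation}
Since $\eta_{\mathrm{in}}=1$ and $\eta_{\mathrm{out}}=\alpha$, a suitable $T=O(D^3)$ gives
\begin{equation}
\big|\dot q_{\mathrm{out}}(T)-\alpha/\|\eta\|^2\big|\le2^{-D}\,.
\end{equation}
The velocity is at least a constant times $1/D$ for accepted inputs and is exponentially small for rejected ones. A suitable $\epsilon=\Theta(1/D^2)$ completes the reduction.
\end{proof}

\section{Classical algorithms for optimal control}\label{sec:control}
The second application in \cite{Krovi24} is the linear quadratic regulator. For general plants, its optimal value is $\BQP$ hard to estimate even with one control input \cite{Wang}; see also \cite{SL}. Theorem~\ref{thm:main} makes the problem with few inputs classical for two-terminal networks of bounded quality factor.

\begin{corollary}
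Consider a two-terminal network with $Q(A)\le Q$, driven as $\dot y=Ay+\sum_{j=1}^ru_j(t)b_j$, with sample-and-query access to the unit vectors $y(0),b_1,\dots,b_r$. Let $\Pi$ project onto a set of coordinates given by a membership oracle, let $\rho>0$, and let
\begin{equation}
\mathcal J(u)=\int_0^T\big(\|\Pi y(t)\|^2+\rho\|u(t)\|^2\big)\,dt\,.
\end{equation}
Put $L=r+d+\Lambda+T+1/\rho+1/\epsilon$. In expected time $L^{O(Q)}\poly(n)$ and with probability at least $2/3$, a classical algorithm estimates $\min\mathcal J$ to within $\epsilon$ and outputs a piecewise constant control of cost at most $\min\mathcal J+\epsilon$.
\end{corollary}
\begin{proof}
The optimal control $u^*$ satisfies $\rho\|u^*\|_{L^2}^2\le\mathcal J(0)\le T$. Divide $[0,T]$ into $m$ equal intervals and let $\bar u$ be the average of $u^*$ on each. Then $\|\bar u\|_{L^2}\le\|u^*\|_{L^2}$. The function $e(t)=\sum_jb_j\int_0^t(u_j^*-\bar u_j)$ vanishes at the grid points, so $\|e(t)\|\le T\sqrt{r/(\rho m)}$. Integrating by parts, the two trajectories differ by
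\begin{equation}
e(t)+\int_0^tAe^{(t-s)A}e(s)\,ds\,,
\end{equation}
which has norm at most $(1+\|A\|T)T\sqrt{r/(\rho m)}$. Both trajectories have norm $L^{O(1)}$. Hence some $m=L^{O(1)}$ gives $\mathcal J(\bar u)\le\mathcal J(u^*)+\epsilon/2$.

In an orthonormal basis of step functions, $\mathcal J$ is a quadratic polynomial in $rm$ variables. Its coefficients are $L^{O(1)}$ and its quadratic part is at least $\rho I$. The coefficients are fixed linear combinations of the values of $\mathcal J$ at zero, at plus and minus each basis function, and at sums of two basis functions. Each such value is a known number plus a time integral of an energy. Theorem~\ref{thm:main}, applied at uniformly random times and amplified by taking medians, estimates all of them to any accuracy $L^{-O(1)}$ within the stated time. By strong convexity, the minimizer and the minimum of the estimated polynomial then have the required accuracy.
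\end{proof}

\section{Conclusions and open questions}\label{sec:concl}
For two-terminal networks with sample-and-query access to their inputs, the worst-case classical cost of energy estimation is $(1/\epsilon)^{\Theta(Q)}$, up to polynomial factors, once $Q$ and $1/\epsilon$ exceed fixed constants. The exponential advantage of \cite{Babbush,Krovi24} thus requires a quality factor that grows with the problem. A large dimension and a polynomially long evolution do not suffice. At bounded quality factor, elements with three terminals restore $\BQP$ completeness.

Several questions remain. First, our constants in the exponent are far apart, and many real structures have a large $Q$, so the algorithm is not a practical replacement for quantum simulation. The sharp constant would help determine the degree of the polynomial speedup at a given $Q$. Second, the Laplace transform requires time-independent linear elements. Can modulated or nonlinear springs restore an exponential advantage at constant friction? Third, the circuits of \cite{Dutt} include floating capacitors, mutual inductances and algebraic constraints. A classification of these elements like Theorem~\ref{thm:dichotomy} would show which lossy circuits can give an exponential speedup.

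\appendix
\section{Auxiliary lemmas}\label{app}
\begin{lemma}\label{lem:kernel}
Let $0<\rho,\delta\le1/2$. There are $k=O(\rho^{-1}\log(1/\delta))$ and rational numbers $c_1,\dots,c_k$, computable in time $\poly(k)$ and with $\sum_j|c_j|\le e^{O(k)}$, such that the following holds. Let $F$ be a continuous matrix-valued function with $\|F\|\le1$ on $(-1,1]$, which extends analytically to the disc $|x|\le\rho$ with $\|F\|\le2$ there. Then
\begin{equation}\label{eq:kernel}
\Big\|F(0)-\sum_{j=1}^kc_j\int_0^1u^{j-1}F(2u-1)\,du\Big\|\le\delta\,.
\end{equation}
\end{lemma}
\begin{proof}
Integrals and $L^2$ norms below use the measure $d\mu=dx/2$ on $[-1,1]$. Let $\ell=\lceil\log_2(5/\delta)\rceil$ and let $m$ be the smallest odd integer with $m\ge8/\rho$.

\paragraph{Taylor remainder.} Let $p$ be the Taylor polynomial of $F$ at $0$ of degree $\ell-1$. By Cauchy's estimate, the $j$th Taylor coefficient has norm at most $2\rho^{-j}$. Put $r=2|x|/\rho$. If $r\le1$, the tail of the series has norm at most $2\sum_{j\ge\ell}(r/2)^j\le4r^\ell$. If $r\ge1$, then $\|F(x)\|+\|p(x)\|\le1+2\sum_{j<\ell}(r/2)^j\le5r^\ell$. So on all of $(-1,1]$,
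\begin{equation}\label{eq:taylor}
\|F(x)-p(x)\|\le5\,(2|x|/\rho)^\ell\,.
\end{equation}

\paragraph{The kernel.} Since $m$ is odd, $\sigma(x)=\sin(m\arcsin x)/(mx)$ is a polynomial of degree $m-1$ with rational coefficients. It satisfies
\begin{equation}\label{eq:sigma}
\sigma(0)=1\,,\qquad|\sigma(x)|\le\min\Big(1,\frac1{m|x|}\Big)\,,\qquad\|\sigma\|_{L^2}^2\le\frac2m\,.
\end{equation}
Let $N=m(\ell+1)-2$, let $P_j$ be the Legendre polynomials, and put
\begin{equation}
\mathcal K(x)=\sum_{j=0}^N(2j+1)P_j(0)P_j(x)\,.
\end{equation}
Then $\int\mathcal Kh\,d\mu=h(0)$ for every polynomial $h$ of degree at most $N$. We have $P_j(0)=0$ for odd $j$, and $P_{2i}(0)^2=\binom{2i}i^216^{-i}\le1/(2i+1)$. Therefore
\begin{equation}
\|\mathcal K\|_{L^2}^2=\sum_{j=0}^N(2j+1)P_j(0)^2\le N+2=m(\ell+1)\,.
\end{equation}
Define $\Phi=\sigma^{\ell+1}\mathcal K$, which has degree less than $k=2m(\ell+1)$, and write $\Phi(2u-1)=\sum_{j=1}^kc_ju^{j-1}$.

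\paragraph{Error.} The polynomial $\sigma^{\ell+1}p$ has degree at most $N$, so $\int\Phi p\,d\mu=p(0)=F(0)$. The left side of \eqref{eq:kernel} thus equals $\|\int\Phi\,(F-p)\,d\mu\|$. By \eqref{eq:taylor} and \eqref{eq:sigma}, we have $|\sigma|^\ell\|F-p\|\le5(2/(m\rho))^\ell\le5\cdot4^{-\ell}$ everywhere. The Cauchy--Schwarz inequality bounds the error by
\begin{equation}
5\cdot4^{-\ell}\,\|\sigma\|_{L^2}\|\mathcal K\|_{L^2}\le5\cdot4^{-\ell}\sqrt{2(\ell+1)}\le5\cdot2^{-\ell}\le\delta\,.
\end{equation}

\paragraph{Coefficients.} Since $\|\Phi\|_{L^2}\le\|\mathcal K\|_{L^2}\le\sqrt k$, the coefficients of $\Phi$ in the orthonormal basis $\sqrt{2j+1}\,P_j$ have magnitude at most $\sqrt k$. The coefficients of $P_j(2u-1)$ in powers of $u$ alternate in sign, so their absolute values sum to $P_j(3)\le6^j$. Hence $\sum_j|c_j|\le2k^26^k$. All the polynomials involved have explicit rational coefficients with $\poly(k)$ bits.
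\end{proof}

\end{document}
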